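# A Polynomial-Time Approximation Scheme for Adaptive Data Offloading with Deadlines and Independent Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile user holds indivisible data items with deadlines and passes a known sequence of WiFi access points. Each access point has a random capacity, which is revealed on arrival. Maximizing the expected volume sent over WiFi is a Markov decision problem with exponentially many states, for which only constant-factor approximations were known. We give a polynomial-time approximation scheme. For every fixed $\varepsilon>0$, it computes a randomized online policy that offloads, in expectation, at least $1-\varepsilon$ times as much as the best online policy. We assume that all items are present at the start, that the WiFi price is uniform, and that the capacities are independent with known finite distributions. Sizes, deadlines and probabilities are arbitrary, and no capacity or deadline is relaxed. A fully polynomial scheme for the optimal value is impossible unless P = NP. The exponent of our running time grows very quickly with $1/\varepsilon$, so the result is theoretical.

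**Index Terms**—mobile data offloading, deadlines, optimal online policy, approximation scheme, stochastic multiple knapsack.

## 1 Introduction

A phone can save cellular fees by holding its uploads until it meets a WiFi access point (AP). Waiting is risky: the AP may be unavailable, the contact may be too short for a large file, and data that reaches its deadline must use the cellular network after all. At each contact, the phone must decide which items to send and which to keep.

Gao, Xiao, Wu, Han, Huang and Zhao [1] modeled this situation with indivisible items and unreliable APs of limited capacity. They proposed an offline algorithm, FDO, which fixes a schedule before the trip, and a greedy online algorithm, NDO. They state a ratio of 2 for each. FDO uses the AP statistics but does not react to events, while NDO reacts to events but does not use the statistics. A user would want the best policy that does both. In this paper, we ask how closely that policy can be approximated in polynomial time.

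Existing methods stop at constant factors. Rounding a configuration linear program, as in [2], gives about $1-1/e$ of the optimum. Approximation schemes for related stochastic packing problems enlarge the capacities slightly [3, 4], but here an arbitrarily small enlargement can change the optimum by a constant factor. Moreover, if deadlines are replaced by arbitrary lists of permitted APs, approximating the best online policy within some constant is PSPACE-hard, even for unit-size items [5].

We show that deadlines have enough structure to avoid this hardness. Our contributions are as follows.

- We propose the Adaptive Data Offloading (ADO) algorithm. For known items, a known AP order and independent capacities with known finite distributions, it achieves $1-\varepsilon$ times the expected offloaded volume of the best online policy. It runs in polynomial time for each fixed $\varepsilon$ (Theorem 4).
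- We prove that a nearly optimal policy splits into a large-item part and a small-item part, which communicate through a tree of constant size (Theorem 2).
- We propose the Small-item Data Offloading (SDO) algorithm, which solves the small-item part without rounding any item size or deadline (Theorem 3).
- We record three limits: there is no fully polynomial scheme for the optimal value unless P = NP, fixed schedules can lose a constant factor, and online policies cannot always approach a clairvoyant user (Theorem 1).

Section 2 gives the model. Section 3 proves the limits and the decomposition, and Section 4 treats the small items. Section 5 extends the solution from normalized instances to all instances. Section 6 discusses related work, and Section 7 concludes.

## 2 Model and Problem Formulation

### 2.1 Offloading Model

The user meets *opportunities* $j=1,\dots,m$ in this order. Item $i\in\{1,\dots,n\}$ has a size $s_i>0$ and a deadline $t_i$, the last opportunity that it may use. For a set $A$ of items, write $s(A)=\sum_{i\in A}s_i$.

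Opportunity $j$ has a random capacity $Q_j\ge0$, revealed on arrival. The $Q_j$ are independent, and their finite distributions are listed in the input. A *contact* is a pair $w=(j,q)$ with $p_w=\Pr[Q_j=q]>0$. All input numbers are rational. The uniform-cost model of [1] is the case in which each $Q_j$ takes one nonzero value.

### 2.2 Problem Formulation

***Definition 1.*** [*Offloading Policy*] An *action* at contact $(j,q)$ is a set $A$ of items with $s(A)\le q$ and $t_i\ge j$ for all $i\in A$. A *policy* chooses an action $A_j$ at each opportunity, as a function of a random seed and $Q_1,\dots,Q_j$. The seed and the capacities form its *run*.

***Definition 2.*** [*Offloading Utility*] The *utility* of a policy is $\mathbb E\,s(A_1\cup\dots\cup A_m)$. The maximum utility is $\mathrm{OPT}$.

An item that is chosen twice is transmitted and counted only once. If cellular and WiFi traffic cost $C$ and $c<C$ per unit, the expected saving is $C-c$ times the utility. Our goal is to compute a policy whose utility is close to $\mathrm{OPT}$. Policies may toss coins of any rational bias.

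**TABLE 1. Main notation.**

| Symbol | Meaning |
|---|---|
| $\varepsilon$, $M$ | accuracy, with $1/\varepsilon\ge2$ an integer; $M=3/\varepsilon$ |
| $\gamma$ | threshold: an item is *small* if $s_i\le\gamma$, and *large* otherwise |
| $T$ | order of a scenario tree |
| $I(u)$, $z_u$ | epoch and target of node $u$ |
| $u\preceq v$ | $u$ lies on the path from the root to $v$, possibly $u=v$ |
| $Y_u$ | small items chosen at node $u$ |
| $x^+$ | $\max\{x,0\}$ |

## 3 Adaptive Data Offloading

### 3.1 Problem Hardness Analysis

The following standard arguments show what kind of guarantee is possible.

***Theorem 1.***

(a) Unless P = NP, $\mathrm{OPT}$ cannot be approximated within $1-\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

(b) On some instances, every schedule fixed in advance has utility at most $(1-1/e+o(1))\mathrm{OPT}$.

(c) On some instances, $\mathrm{OPT}$ is at most $6/7+o(1)$ times the utility of a user who foresees all capacities.

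*Proof:* (a) With deterministic equal capacities and a common deadline $m$, deciding whether all items can be sent includes 3-Partition, which is strongly NP-hard (see [6]). The sizes are polynomially bounded integers, so an inverse-polynomial $\varepsilon$ would decide it.

(b) Take $n$ unit items with deadline $m=n^2$. Let each capacity be 1 with probability $1/n$, and 0 otherwise. By concavity, a fixed schedule earns at most $n(1-(1-1/n)^n)$. Sending a new item whenever possible earns at least $n-\sqrt n$.

(c) Take an item of size 1 and deadline 2, and an item of size $1+\alpha$ and deadline 3. Let $Q_1=1+\alpha$, and let $Q_2$ and $Q_3$ be uniform on $\{0,1\}$ and $\{0,1+\alpha\}$, respectively. Whichever item is sent first, the other can be sent with probability $1/2$. With foresight, both are sent with probability $3/4$. As $\alpha\to0$, the utilities tend to $3/2$ and $7/4$. ■

In the last example, raising the nonzero value of $Q_2$ to $1+\alpha$ lifts the limiting value of $\mathrm{OPT}$ from $3/2$ to $7/4$. Thus sizes and capacities cannot simply be rounded.

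### 3.2 The Basic Solution

We divide the work between two procedures. A *leader* chooses the large items and walks down a small tree. A *follower* chooses the small items and meets a target at each visited node.

***Definition 3.*** [*Scenario Tree*] A scenario tree of order $T$ consists of a partition of $\{1,\dots,m\}$ into at most $T$ intervals, called *epochs*, and a rooted tree with at most $T$ *nodes*, not counting the root. Each node $u$ is *quiet* or *bulk*. It has an epoch $I(u)$ and a target $z_u\in[0,M]$ that is a multiple of $1/T$. Along a path from the root, epochs are nondecreasing, and a quiet node shares its epoch with no other node.

***Definition 4.*** [*Follower*] A follower uses a random seed to define a set $Y_u$ of small items for every node $u$.

- If $u$ is quiet, $Y_u$ is a union of actions, one for each $j\in I(u)$. The action at $j$ depends only on the seed and $Q_1,\dots,Q_j$.
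- If $u$ is bulk, $Y_u$ depends only on the seed and the capacities before $I(u)$. Its items have deadlines at least $\max I(u)$.

A follower is *ideal* if it never chooses an item twice along a path, its actions have size at most $\gamma$, and every node satisfies $s(Y_u)\le M$ and $\mathbb E\,s(Y_u)\ge z_u$.

A follower is *reliable* if $s(Y_u)\le z_u$ at every bulk node, and every node $v$ satisfies

$$\mathbb E\Big(\sum_{u\preceq v}z_u-s\Big(\bigcup_{u\preceq v}Y_u\Big)\Big)^+\le\frac{\varepsilon}{T}.\tag{1}$$

***Definition 5.*** [*Leader*] A leader starts at the root and acts online in each epoch $I$.

- At the start of $I$, it may *announce* a quiet child with epoch $I$.
- At a contact $(j,q)$ in $I$, it may move to a bulk child $u$ with epoch $I$. It then picks a set $A$ of new large items with deadlines at least $j$ and $s(A)+z_u\le q$.
- If it has not moved during $I$, it moves at the end of $I$ to the announced child, if there is one.

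The picked items must have total size at most $M$. The leader's *score* is this total plus the targets of the visited nodes.

***Lemma 1.*** Fix $\varepsilon,\gamma,T$. Given a scenario tree, a leader of maximum expected score $V$ can be computed in polynomial time. Together with any reliable follower, it yields a policy of utility at least $V-\varepsilon$.

*Proof:* The leader's state consists of the time, its node, its announcement, whether it has moved in this epoch, and at most $M/\gamma$ picked items. Backward induction therefore takes polynomial time.

In each epoch, the policy executes the follower's actions for the announced child until the leader moves. On a move to a bulk node $u$, it sends $A\cup Y_u$, which is feasible. If the leader ends at $v$, then its picked items and all $Y_u$ with $u\preceq v$ have been sent. The shortfall from the score is at most the sum, over all nodes, of the random variables in (1). This sum has expectation at most $\varepsilon$, even though $v$ depends on the capacities. ■

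### 3.3 Performance Analysis

We first show that a policy can imitate a conditioned run at little cost to its small actions. The proof uses the sequential coupling of Marton [7].

***Lemma 2.*** Suppose that a policy designates some actions as *minor* when it takes them. Suppose that each has size at most $\gamma$, and that their total size in an interval $I$ is at most $M$. Let $E$ be an event of positive probability, determined by the run and by independent coins.

Take a simulated run up to the start of $I$ that has the conditional law given $E$ and is independent of the true capacities in $I$. It can be extended online through $I$, keeping this conditional law, so that the minor actions at which the simulated and true capacities differ have expected total size at most

$$\sqrt{2\gamma M\ln(1/\Pr[E])}.$$

*Proof:* Let $p'_w$ be the probability of contact $w=(j,q)$ given $E$ and the simulated run before $j$. When the true contact is $w$, copy it with probability $\min\{1,p'_w/p_w\}$. Otherwise draw a contact at $j$ in proportion to $(p'-p)^+$. The simulated contact then has law $p'$. It equals $w$ and differs from the true contact with probability $(p'_w-p_w)^+$.

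The expression $p'\ln(p'/p)-p'+p$ is nonnegative, and it is at least $(p'-p)^2/(2p')$ when $p'>p$. The conditioned run has relative entropy at most $\ln(1/\Pr[E])$ with respect to the unconditioned run. The chain rule for relative entropy gives

$$\mathbb E\sum_{w:\,p'_w>p_w}\frac{(p'_w-p_w)^2}{p'_w}\le2\ln\frac1{\Pr[E]},$$

where $w$ ranges over the contacts in $I$. Let $g_w$ be the size of the minor action that contact $w$ would cause, or 0 if there is none. Then $\mathbb E\sum_w p'_wg_w^2\le\gamma M$. The Cauchy–Schwarz inequality bounds $\mathbb E\sum_w(p'_w-p_w)^+g_w$ as claimed. ■

Call an instance *normalized* if $\mathrm{OPT}\le1$ and every action has size at most $2/\varepsilon$. Fix an optimal policy $\Pi_0$ that never repeats an item.

***Theorem 2.*** From $\varepsilon$ and a rational $\Gamma\in(0,1]$, one can compute an integer $T$ and a number $\gamma_1\in(0,\Gamma)$ with the following property. Let the instance be normalized, and let $0<\gamma\le\gamma_1$. Suppose that the actions of $\Pi_0$ with sizes in $(\gamma,\Gamma]$ have expected total size at most $\varepsilon$. Then some scenario tree of order $T$ has an ideal follower and a leader of expected score at least $\mathrm{OPT}-10\varepsilon$.

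*Proof:* We modify $\Pi_0$ in several steps. When we alter an action, the policy continues internally as if the action were unaltered.

**Step 1: bulk and minor actions.** Stop as soon as more than $1/\varepsilon$ has been sent. This happens with probability at most $\varepsilon$. By independence, the omitted continuation is itself a policy, so its conditional expected gain is at most 1. The total size sent is now at most $M$.

Next, delete the actions with sizes in $(\gamma,\Gamma]$. Call a remaining action *bulk* if its size exceeds $\Gamma$, and *minor* otherwise. Actions keep these names after later alterations. There are at most $J=\lceil M/\Gamma\rceil$ bulk actions. This step loses at most $2\varepsilon$.

**Step 2: epochs.** Let $\Psi(t)$ be the total size of the small items with deadline at least $t$, and put $\bar\Psi(t)=\min\{\Psi(t),M/\varepsilon+1\}$. From left to right, form maximal epochs $[j_1,j_2]$ such that:

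- $\bar\Psi(j_1)-\bar\Psi(j_2)\le\varepsilon/J$;
- if $j_1<j_2$, the expected number of bulk actions in the epoch is at most $\varepsilon^2$.

Every epoch but the last violates a condition when extended by one opportunity. Hence there are at most $K=1+(M/\varepsilon+1)J/\varepsilon+2J/\varepsilon^2$ epochs.

From each bulk action in an epoch $[j_1,j_2]$, remove the small items with deadline below $j_2$. Let $d$ be their total size.

If $\Psi(j_2)<M/\varepsilon$, the first condition gives $d\le\varepsilon/J$. Such removals lose at most $\varepsilon$ in total.

Otherwise, lay the small items with deadline at least $j_2$ around a circle of circumference $\Psi(j_2)$. Add to the action those lying inside a uniformly random arc of length $d$. They have total size between $d-2\gamma$ and $d$, and each item is added with probability at most $\varepsilon d/M$. The retained items of the whole run, together with the items of earlier arcs, have size at most $M$ and do not depend on this arc's position. Their expected overlap with the arc is thus at most $\varepsilon d$. The values $d$ have expected sum at most 1.

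Finally, remove repeated items, and call the resulting policy $\Pi_1$. This step loses at most $2\varepsilon+2J\gamma$.

**Step 3: separating the two kinds of action.** Call an action *counted* if it is bulk or if its epoch contains no bulk action. We construct a policy $\Pi_2$ whose counted actions earn nearly the whole utility of $\Pi_1$.

For an epoch $I$ with more than one opportunity, let $\pi_I\le\varepsilon^2$ be the probability that $\Pi_1$ takes a bulk action in $I$. Independently mark each such epoch with probability $\pi_I/\varepsilon\le\varepsilon$.

The policy $\Pi_2$ follows a *main run* of $\Pi_1$. In a marked epoch $I$, it feeds privately sampled capacities to the main run and does not execute that run's actions. It also starts a fresh *replay* of $\Pi_1$, conditioned on a bulk action in $I$. The replay is sampled privately up to $I$ and extended by Lemma 2. Its minor actions in $I$ are executed whenever the simulated and true capacities agree. The main run is independent of the marks and the replays.

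Let $\alpha_i$ and $b_i$ be the probabilities that $\Pi_1$ sends item $i$ in a counted and in an uncounted action, respectively. Split $b_i=\sum_I b_{iI}$ by epoch. Singleton epochs contribute nothing.

Item $i$ lies in a replayed minor action of $I$ with probability $b_{iI}/\varepsilon$, independently over epochs. So this happens in some epoch with probability at least $1-e^{-b_i/\varepsilon}\ge b_i/(\varepsilon+b_i)$. The probability that $i$ lies in such an action or in a counted action of the main run is at least

$$\alpha_i+(1-\alpha_i)\frac{b_i}{\varepsilon+b_i}=\frac{\varepsilon(\alpha_i+b_i)+(1-\varepsilon)b_i}{\varepsilon+b_i}\ge(1-\varepsilon)(\alpha_i+b_i),$$

because $\alpha_i+b_i\le1$.

We must subtract the actions that are not executed. Those of the main run cost at most $\varepsilon$. Those of the replays cost at most

$$\sum_{I:\,\pi_I>0}\frac{\pi_I}{\varepsilon}\sqrt{2\gamma M\ln(1/\pi_I)}\le\frac K\varepsilon\sqrt{2\gamma M}.$$

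Require $\gamma_1$ to satisfy $2J\gamma_1+(K/\varepsilon)\sqrt{2\gamma_1M}\le\varepsilon$. Then the union of the counted actions of $\Pi_2$ has expected size at least $\mathrm{OPT}-7\varepsilon$.

**Step 4: the tree.** Divide a run of $\Pi_2$ into *stages*. A bulk stage ends at each bulk action. A quiet stage ends at the end of each epoch without a bulk action. There are at most $D=J+K$ stages.

The *gain* of a stage is the set of items in its counted actions that lie in no earlier gain. It has size at most $M$. The *label* of a stage records its kind, the epoch in which it ends, and a number $Z$. This number is the size of the small items in its gain, rounded down to a multiple of $\varepsilon/D$.

We define the *signal* $\sigma_k$ of stage $k$, if that stage exists, backwards from $k=D$. Let $\Sigma_{k+1}$ be the alphabet of the next signal, with $\Sigma_{D+1}=\emptyset$. The signal $\sigma_k$ consists of the label and a table $\theta_k$. For $\sigma\in\Sigma_{k+1}$, the entry $\theta_k(\sigma)$ is

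$$\Pr[\sigma_{k+1}=\sigma\mid\text{the run through stage }k],\tag{2}$$

rounded down to a multiple of $1/N_k$, where $N_k=|\Sigma_{k+1}|D^2M/\varepsilon$. Let $\Sigma_k$ be the set of all label–table pairs. Define $\theta_0$ in the same way, without conditioning. All alphabet sizes are bounded in terms of $\varepsilon$ and $\Gamma$.

When stage $k+1$ has signal $\sigma$, use a fresh coin to *accept* it with probability $\theta_k(\sigma)$ divided by (2). Some stage is rejected with probability at most $\varepsilon/(DM)$. Ignoring all gains from the first rejection onwards therefore loses at most $\varepsilon$.

For a sequence $u=(\sigma_1,\dots,\sigma_k)$, let $E_u$ be the event that the first $k$ stages have these signals and are accepted. The nodes are the nonempty sequences with $\Pr[E_u]>0$, ordered by extension. A node takes its kind and epoch from its last label, and has target $z_u=(Z-\varepsilon/D)^+$. Choose for $T$ a multiple of $D/\varepsilon$ that bounds the number of possible sequences.

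Given $E_u$ and the run through stage $k$, a child $v=(u,\sigma)$ occurs with probability exactly $\theta_k(\sigma)$. This number is determined by $u$. Two facts follow:

(i) $\Pr[E_u]\ge1/(N_0\cdots N_{D-1})$ for every node $u$;

(ii) the run through stage $k$ has the same law given $E_v$ as given $E_u$.

**Step 5: the follower.** At each node $u$, the follower keeps a simulated run of $\Pi_2$ through the corresponding stage, with the conditional law given $E_u$. By (ii), it can obtain this run by extending its parent's run.

At a bulk node, it extends the run privately and takes the small items of the gain. Step 2 guarantees their deadlines.

At a quiet node, it extends the run privately to the start of $I(u)$ and then applies Lemma 2. It executes the minor actions at which the capacities agree, omitting items of earlier gains. Require

$$\sqrt{2\gamma_1M\ln(N_0\cdots N_{D-1})}\le\varepsilon/D.$$

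Then (i) gives $\mathbb E\,s(Y_u)\ge z_u$. Gains along a path are disjoint, so this follower is ideal.

**Step 6: the leader.** The leader also simulates $\Pi_2$. At the start of an epoch, it privately samples the epoch's capacities, conditioned on its simulated past and on no bulk action occurring, if that event is possible. It tosses the acceptance coin for this sample and, on acceptance, announces the resulting quiet child.

It then feeds the true capacities to $\Pi_2$. At each accepted bulk stage, it moves to the corresponding child and picks the large items of the gain. If no bulk action occurs, it replaces the epoch's capacities in its simulation by the private sample, and uses the coin already tossed. This replacement preserves the law of the run. After a rejection in the simulated run, it makes no further choices.

The moves are feasible, since the picked items and the target together do not exceed the size of the bulk action. All picked items come from the main run, so they total at most $M$. Each target understates the small gain by at most $2\varepsilon/D$. Hence the expected score is at least $\mathrm{OPT}-7\varepsilon-\varepsilon-2\varepsilon$. ■

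## 4 Offloading the Small Items

In this section, we compute a reliable follower whenever an ideal one exists. The scenario tree is fixed, and all items are small. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $T$.

### 4.1 The Basic Idea

We sort frequently used items of comparable size by deadline, and cut the list into short blocks and much longer batches.

An item used shortly before its deadline may be irreplaceable, so we track such uses exactly within each block. An item used before any member of its batch expires can be replaced by any smaller member. For these uses, it suffices to balance supply and demand in expectation. For a suitable block length, all other uses are negligible.

Rarely used items are seldom chosen twice, so they need little coordination. We do not know in advance which items these are. We identify them by a bounded number of projections.

### 4.2 The Detailed Algorithm

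**Constants.** Put

$$\eta=\frac{\varepsilon}{10T^2},\qquad h=\frac{TM}{\eta},\qquad \delta=\frac{\eta}{h^4T(TM+1)}.$$

For a number $\beta$, define

$$R=\beta^{-h},\qquad \nu=\frac{2Rh}{\delta},\qquad \ell_\kappa=(36\nu^4Rh)^\kappa,\qquad \beta'=\frac1{3h(\ell_h+R)}.$$

Let $\beta_0=1/(2h)$ and $\beta_{k+1}=\beta_k'<\beta_k$. A *setting* is a choice of $\beta\in\{\beta_0,\dots,\beta_{h-1}\}$ and $o,\kappa\in\{0,\dots,h-1\}$. Write $\ell=\ell_\kappa$ and $L=\ell_{\kappa+1}$.

Fix a setting and a set $H$ of *heavy* items. The other items are *light*.

**Layers, blocks and batches.** For $g\ge0$, put $a_g=\gamma\beta^{hg-o}$ and $\mu_g=\beta'a_g$. *Layer* $g$ consists of the items with sizes in $(a_{g+1},a_g]$. We use only the polynomially many layers with $a_g\ge\min_i s_i$. Note that $\sum_g a_g=O(\gamma)$ and $\sum_g\sqrt{a_g}=O(\sqrt\gamma)$.

For each layer and epoch, list the heavy items of the layer whose deadlines lie in the epoch. Order them by deadline, breaking ties by index. Cut the list into *blocks* of $\ell$ items, and also into *batches* of $L$ items. The last block and batch may be shorter.

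The *window* of a block or batch consists of the opportunities of the epoch that are no later than its last deadline and later than all preceding deadlines in the list. Within a layer, block windows are disjoint, and so are batch windows. A block's window lies inside that of its batch.

For $j\le t_i$, a heavy item $i$ is *local* at $j$ if $j$ lies in its block's window. It is *early* at $j$ if $j$ lies outside its batch's window. In that case, $j$ precedes this window and is no later than any deadline in the batch.

**Pools and patterns.** Items can be *released* to pools.

- A bulk node $u$ has one pool, open to items with deadline at least $\max I(u)$.
- A quiet node has a *batch pool* for each batch, open to that batch's items. It also has a *dust pool* for each layer $g$, open to all items of size at most $\mu_g$.

A *unit* is a block or a single light item. A *pattern* of a unit specifies the releases of its items over the whole tree. It releases each item at most once along any path, and only at nodes whose epoch starts no later than the item's deadline.

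**Templates and records.** A layer-$g$ *template* at contact $(j,q)$ is a pair $\tau=(A,r)\ne(\emptyset,0)$. The members of $A$ are layer-$g$ items with deadline at least $j$, each light, local or early. The *allowance* $r$ is a nonnegative integer multiple of $\mu_g$. We require

$$s(A)+r+\mu_g\mathbf 1[r>0]\le\min\{q,a_g\}.\tag{3}$$

In particular, $|A|\le R$. A template is *tied* if it has a local member, and *free* otherwise.

Let $B$ be a block and $u$ a quiet node with its epoch. A *record* $\rho$ for $(u,B)$ is a pattern of $B$, followed by a list of contacts with tied templates of $B$'s layer. The contacts occur at increasing opportunities in $B$'s window. The templates have disjoint member sets, and contain no item that the pattern releases at a node $u'\preceq u$. A record thus has at most $\ell$ templates.

**Plans.** A *plan* assigns nonnegative values to the following variables.

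- Each unit has a probability distribution over its patterns.
- Each record has a value $\lambda(\rho)$. If its list is empty, this value equals the probability of its pattern.
- For each quiet node and layer, each free template $\tau$ at a contact $w$ of the node's epoch has a value $f(w,\tau)$.

Write $(\rho,w,\tau)$ for an extended record. For $j$ later than all contacts of $\rho$, put

$$\lambda_j(\rho)=\lambda(\rho)-\sum_{w'\text{ before }j}\ \sum_\tau\lambda(\rho,w',\tau).$$

For each such contact $w=(j,q)$ in the window, we require

$$\sum_\tau\lambda(\rho,w,\tau)\le(1-1/h)\,p_w\,\lambda_j(\rho).\tag{4}$$

For each quiet node and layer, put $\bar\lambda(w)=\sum_{\rho,\tau}\lambda(\rho,w,\tau)$, and require

$$\sum_\tau f(w,\tau)\le p_w-\bar\lambda(w).\tag{5}$$

These variables describe a random process. First draw the patterns of all units independently. Then, at each quiet node and in each layer, respond to the true contact $w=(j,q)$ as follows.

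1. If $j$ lies in the window of a block with current record $\rho$, use the tied template $\tau$ with probability $\lambda(\rho,w,\tau)/(p_w\lambda_j(\rho))$. If one is used, extend the record.
2. Independently *propose* the free template $\tau$ with probability $f(w,\tau)/(p_w-\bar\lambda(w))$. Use the proposal if no tied template was used.

By induction on $j$, the record just before $j$ is $\rho$ with probability $\lambda_j(\rho)$. So a tied template is used at $w$ with probability $\bar\lambda(w)\le(1-1/h)p_w$. A free pair $(w,\tau)$ is therefore used with probability $f(w,\tau)$, and proposed with probability at most $hf(w,\tau)$.

The probabilities of all releases and uses are linear in the variables. A plan must satisfy three further linear constraints at every quiet node.

- **(C1)** For each heavy item, the probability of release to its batch pool equals the expected number of used templates in which it is early.
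- **(C2)** For all $g$ and $t$, the expected size released to dust pool $g$ with deadline at most $t$ is no more than the expected total allowance of the layer-$g$ templates used by time $t$.
- **(C3)** If $n_g$ is the expected number of layer-$g$ templates used, then $\sum_g a_{g+1}n_g\le\beta M$.

For fixed $\varepsilon$ and $T$, there are polynomially many variables and constraints.

**The follower of a plan.** At a bulk node $u$, let $Y_u$ be a maximal subset of the pool with size at most $z_u$. At a quiet node, *fill* each used template $(A,r)$ of layer $g$ as follows.

1. Keep its light and local members.
2. Replace each early member $i$ by a largest remaining item of size at most $s_i$ in its batch pool. Omit the member if there is none.
3. Take unexpired items from dust pool $g$ in deadline order, until their size reaches $r$ or none remains.

Taken items leave their pools. By (3), every filled template is a feasible action. At each contact, execute only the one with the smallest $g$.

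**The polytope.** An item is *scheduled* at $u$ each time it is released at $u$, or is a light or local member of a template used at $u$. Let $y_{u,i}$ be the expected number of these occasions.

Let $\mathcal P(H,\text{setting})$ be the set of vectors $x$ for which some plan satisfies

$$y\le x,\qquad \sum_{u,i}s_i(x_{u,i}-y_{u,i})\le5\eta,\qquad z_u\le\sum_i s_ix_{u,i}\le M\quad\text{for all }u.\tag{6}$$

We use the norm $\|x\|^2=\sum_{u,i}s_ix_{u,i}^2$. A convex quadratic function with rational coefficients can be minimized exactly over a rational polytope in polynomial time [8]. We can therefore project onto $\mathcal P$ and obtain a corresponding plan.

**Algorithm 1** The SDO Algorithm

**Require:** a scenario tree of order $T$. **Ensure:** a follower, or failure.

1. Let $\mathcal X=\{0\}$.
2. Repeat $TM/\delta$ times:
   - For each $x\in\mathcal X$, put $H=\{i:x_{u,i}>\delta\text{ for some }u\}$. For each setting with $\mathcal P(H,\text{setting})\ne\emptyset$, compute the projection $x'$ of $x$ onto it.
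   - If some pair has $\|x'-x\|^2\le\delta$, return the follower of a plan for $x'$.
   - Otherwise, replace $\mathcal X$ by the set of these projections.
3. Report failure.

### 4.3 Performance Analysis

***Lemma 3.*** Given an ideal follower, put $x^*_{u,i}=\Pr[i\in Y_u]$. For every $H$, some setting has $x^*\in\mathcal P(H,\text{setting})$.

*Proof:* The expected size chosen over all nodes is at most $TM=h\eta$. We prune the actions at quiet nodes in five steps, each losing at most $\eta$. Throughout, $a$ denotes the original size of a nonempty action.

1. Delete its items with sizes in $(\beta'a,\beta a]$. These ranges are disjoint for the $h$ choices of $\beta$, so some choice loses at most $\eta$. Call the larger remaining items *core* and the smaller ones *dust*.

2. Delete the action if $a\in(a_{g+1},a_{g+1}/\beta]$ for some $g$. These ranges are disjoint for the $h$ choices of $o$, so some choice loses at most $\eta$. A surviving action has $a\in(a_{g+1}/\beta,a_g]$ for some $g$. Its core lies in layer $g$, and its dust items have size at most $\mu_g$.

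3. Delete the heavy core items that are neither local nor early. An item's windows for the lengths $\ell_0,\dots,\ell_h$ are nested. Each use is therefore deleted for at most one $\kappa$, and some $\kappa$ loses at most $\eta$.

4. Delete the heavy dust items that are not early. There are at most $L$ of them in each layer, so a geometric sum bounds their size by $3L\beta'a$. If the remaining dust has size $d$, put $r=\mu_g(\lfloor d/\mu_g\rfloor-1)^+$, and keep a maximal subset of the dust with size at most $r$. This loses at most $3\mu_g\le3R\beta'a$. Together, the two losses are at most $a/h$.

5. Delete each action independently with probability $1/h$.

The core and the number $r$ of a surviving action satisfy (3). They form its template, unless both are empty. Release its early core items to their batch pools and its dust to dust pool $g$. At a bulk node, release all of $Y_u$. The resulting patterns and records are valid, because an ideal follower never repeats an item along a path.

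Set each variable to the probability of the corresponding event. For $\lambda(\rho)$, this is the event that the final record begins with $\rho$.

A heavy item is released only when it is early, or at a bulk node whose epoch is no later than its own. Hence a block's entire pattern is determined by the seed, and by the capacities and deletion coins before its window. The event that the record just before $j$ equals $\rho$ is thus independent of $Q_j$ and of the deletion coin at $j$. This proves (4).

Constraints (5), (C1) and (C2) hold by construction. Constraint (C3) follows from $a_{g+1}<\beta a$ and $s(Y_u)\le M$. The scheduled items are exactly the surviving ones, so (6) holds for $x^*$. ■

We need two estimates. Write $\operatorname{sd}$ for standard deviation.

***Lemma 4.*** Fix a plan, a quiet node and a layer. Give each contact–template pair a weight in $[0,\omega]$, and let $\Phi$ be the total weight used. Then

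$$\operatorname{sd}(\Phi)\le3\sqrt{h\ell\omega\,\mathbb E\Phi}.$$

The same bound holds for the total weight of the releases at any one node, if each release has a weight in $[0,\omega]$.

*Proof:* A sum $X$ of independent variables in $[0,b]$ has variance at most $b\,\mathbb EX$. For releases, apply this to the units with $b=\ell\omega$.

For templates, $\Phi$ is the weight of all proposals, minus that of the unused proposals, plus that of the tied templates. The first sum has independent terms over opportunities. The other two have independent terms over blocks, each at most $\ell\omega$. All three sums have mean at most $h\,\mathbb E\Phi$. Add their standard deviations. ■

***Lemma 5.*** Let $P$ and $S$ be nonnegative, nondecreasing random functions on a finite ordered set. Suppose that $\mathbb EP(t)\le\min\{\mathbb ES(t),\Lambda\}$ for all $t$, and that every $P(t)$ and $S(t)$ has standard deviation at most $\Delta$. Then, for every positive integer $k$,

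$$\mathbb E\max_t\,(P(t)-S(t))^+\le\Lambda/k+2k\Delta.$$

*Proof:* Split the ordered set into at most $k$ intervals, on each of which $\mathbb EP$ varies by at most $\Lambda/k$. On such an interval $[t_1,t_2]$,

$$P(t)-S(t)\le P(t_2)-S(t_1)\le\Lambda/k+|P(t_2)-\mathbb EP(t_2)|+|S(t_1)-\mathbb ES(t_1)|.$$

Sum the deviations over the intervals and take expectations. ■

***Theorem 3.*** From $\varepsilon$ and $T$, one can compute $\gamma_2>0$ such that the following holds for every fixed rational $\gamma\in(0,\gamma_2]$. SDO runs in polynomial time, and any follower that it returns is reliable. If an ideal follower exists, SDO does not fail.

*Proof:* SDO solves a constant number of quadratic programs of polynomial size.

Suppose that an ideal follower exists, and follow the settings supplied by Lemma 3. Each projection is onto a convex set containing $x^*$, so

$$\|x'-x^*\|^2\le\|x-x^*\|^2-\|x'-x\|^2.$$

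Since $\|x^*\|^2\le TM$, one of the $TM/\delta$ steps has $\|x'-x\|^2\le\delta$. Thus SDO does not fail.

Now consider any returned follower, with its $x$, $x'$ and $H$. The definition of $H$, constraints (6), and the inequality $x'^2\le2x^2+2(x'-x)^2$ give

$$s(H)\le TM/\delta,\qquad\sum_u\sum_{i\notin H}s_iy_{u,i}^2\le2\delta(TM+1).\tag{7}$$

We bound each source of shortfall in (1).

**Scheduled size.** Let $W_u$ be the size scheduled at $u$, counted with multiplicity. By (6), $z_u-5\eta\le\mathbb EW_u\le M$. Apply Lemma 4 to the releases with $\omega=\gamma$, and to each layer with $\omega=a_g$. This gives $\operatorname{sd}(W_u)=O(\sqrt\gamma)$, and hence

$$\mathbb E(z_u-W_u)^+\le5\eta+O(\sqrt\gamma).\tag{8}$$

**Items left in batch pools.** Fix a quiet node and a batch of layer $g$. Let $P(t)$ count the items of size at least $t$ released to its pool. Let $S(t)$ count the early members of size at least $t$ from this batch in used templates, with multiplicity. By (C1), $\mathbb EP(t)=\mathbb ES(t)\le L$.

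Suppose that items are left over, and let $t$ be their smallest size. Every early member of size at least $t$ was replaced by an item of size at least $t$. So at most $P(t)-S(t)$ items remain. Apply Lemma 4 with $\omega=R$, and Lemma 5 with the sizes in decreasing order. The expected number left is at most

$$L/\nu+6\nu\sqrt{h\ell RL}=2L/\nu.$$

A full batch has size at least $La_g/R$. By (7), the expected size left from full batches is at most $(2R/\nu)s(H)\le\eta$. The short batches have total size at most $TL\sum_g a_g=O(\gamma)$.

**Items left in dust pools.** Fix a quiet node and a layer $g$. Let $P(t)$ be the size released to the dust pool with deadline at most $t$. Let $S(t)$ be the total allowance of the layer's templates used by time $t$.

Suppose that items are left over, and let $t$ be their latest deadline. One of them was available to every template used by time $t$. Each such template therefore took at least its allowance, and took only items with deadline at most $t$. So the size left is at most $P(t)-S(t)$.

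Let $\Lambda_g$ be the expected size released to this pool. Then $\sum_g\Lambda_g\le M$, and (C3) gives $\mathbb ES(t)\le a_gn_g\le RM$. By Lemma 4, all the standard deviations are $O(\sqrt{a_g})$. Use (C2) and Lemma 5 with $k=h$, and sum over $g$. The expected size left is at most $\eta+O(\sqrt\gamma)$.

**Unexecuted templates.** When a layer-$g$ template is executed, the other filled templates at that contact have total size at most $\sum_{g'>g}a_{g'}\le2a_{g+1}$. By (C3), the expected loss at a node is at most $2\beta M\le\eta$.

At a bulk node, we have $s(Y_u)\ge\min\{W_u,z_u-\gamma\}$. Let $\widehat W_u$ be the size that the follower actually chooses at $u$, with multiplicity. The preceding bounds and (8) give, for both kinds of node,

$$\mathbb E(z_u-\widehat W_u)^+\le8\eta+O(\sqrt\gamma)\le9\eta,\tag{9}$$

provided that $\gamma_2$ is small enough.

**Repeated items.** Fix a node $v$, and let $N_i$ be the number of times that item $i$ is scheduled along the path to $v$.

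A heavy item has $N_i\le1$. Indeed, it is released at most once on the path. It can be local only at the quiet node of its own epoch, at most once, and only if it is not released there or earlier. Later nodes start after its deadline, so they cannot release it.

For a light item, write $N_i=N'+N''$, where $N''$ counts its appearances in used free templates. The quiet nodes of the path have disjoint epochs. Hence $N'$ is a sum of independent indicators: one for the item's release, and one for each block of its layer.

Condition on all patterns, and on the final records of that layer along the path. This fixes $N'$. Given the patterns, the conditioning imposes a separate condition on the capacity and coins at each opportunity, so the opportunities remain independent. Where no tied template is used, the condition has probability at least $1/h$, by (4). A free pair is therefore used with conditional probability at most $h^2f(w,\tau)$.

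Thus $N''$ is conditionally a sum of independent indicators, with conditional mean at most $h^2\mathbb EN''$. Consequently,

$$\mathbb E[N_i(N_i-1)]\le(\mathbb EN'+h^2\mathbb EN'')^2\le h^4T\sum_u y_{u,i}^2.$$

Since $(N_i-1)^+\le N_i(N_i-1)/2$, inequality (7) gives

$$\mathbb E\sum_i s_i(N_i-1)^+\le h^4T\delta(TM+1)=\eta.\tag{10}$$

Finally, $s(\bigcup_{u\preceq v}Y_u)\ge\sum_{u\preceq v}\widehat W_u-\sum_i s_i(N_i-1)^+$. By (9) and (10), the left side of (1) is at most $9T\eta+\eta\le\varepsilon/T$. ■

## 5 Extension to All Instances

### 5.1 The ADO Algorithm

An instance can fail to be normalized, even after scaling, because a rare contact may carry far more than $\mathrm{OPT}$. We treat such contacts separately.

Let $X_w$ be the maximum size of an action at contact $w$. The knapsack scheme of Ibarra and Kim [9] finds, in polynomial time, an action $A_w$ with $s(A_w)\ge(1-\varepsilon)X_w$. We have

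$$\max_w p_ws(A_w)\le\mathrm{OPT}\le2\sum_w p_ws(A_w).$$

The case $\mathrm{OPT}=0$ is trivial. Otherwise, these bounds give logarithmically many rescalings of the sizes and capacities, one of which makes $1/4\le\mathrm{OPT}\le1/2$.

After rescaling, call $w$ *huge* if $s(A_w)>1/\varepsilon$. Let $\pi_0$ be the probability that no huge contact occurs. If $\pi_0>0$, form the *conditioned instance* by conditioning each opportunity on not being huge. Its capacities are still independent.

Finally, put $\Gamma_0=1$. Given $\Gamma_k$, obtain $T_k$ and $\gamma_1$ from Theorem 2, and then $\gamma_2$ from Theorem 3. Choose a positive rational $\Gamma_{k+1}\le\min\{\gamma_1,\gamma_2\}$. These constants depend only on $\varepsilon$.

**Algorithm 2** The ADO Algorithm

**Require:** the items, the capacity distributions and $\varepsilon$. **Ensure:** a policy and a lower bound on its utility.

1. For each candidate rescaling with $\pi_0>0$, form the conditioned instance.
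2. For each $k=0,\dots,1/\varepsilon-1$ and each scenario tree of order $T_k$, run SDO on this instance with $\gamma=\Gamma_{k+1}$.
3. Whenever SDO succeeds, compute the best leader and its score $V$. Combine the leader and follower by Lemma 1.
4. Use the combined policy until the first huge contact $w$, if any. At that contact, send $A_w$ and stop. Give this policy the certificate
$$\widehat V=\pi_0\Big(V-\varepsilon+\sum_{w\text{ huge}}p_ws(A_w)\Big).$$
5. Return a policy whose certificate, in the original units, is largest.

### 5.2 Performance Analysis

***Theorem 4.*** Consider the model of Section 2, with independent capacities whose finite distributions are given. For every fixed $\varepsilon_0\in(0,1)$, ADO computes in deterministic polynomial time a randomized online policy and a number $\widehat V$ such that

$$(1-\varepsilon_0)\,\mathrm{OPT}\le\widehat V\le\text{the utility of the policy}\le\mathrm{OPT}.$$

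The policy makes each decision in polynomial time and always respects all capacities and deadlines.

*Proof:* Take $\varepsilon\le\varepsilon_0/46$ with $1/\varepsilon$ an integer. For fixed $\varepsilon$, there are $O(m^{T_k})$ scenario trees of order $T_k$. The running time and feasibility follow from Lemma 1, Theorem 3 and the construction of the follower.

Every certificate is valid. With probability $\pi_0$, no huge contact occurs, and the conditional utility is then at least $V-\varepsilon$. Each huge contact $w$ is the first one with probability at least $\pi_0p_w$. Neither Lemma 1 nor Theorem 3 requires normalization, so this holds for every rescaling.

Now take a rescaling with $1/4\le\mathrm{OPT}\le1/2$, and let $\mathrm{OPT}'$ be the optimum of its conditioned instance. Sending only at the first huge contact earns at least $(1-\pi_0)/\varepsilon$, so $\pi_0\ge1-\varepsilon/2$. Following an optimal conditioned policy until a huge contact occurs earns at least $\pi_0\mathrm{OPT}'$, so $\mathrm{OPT}'\le1$. Every non-huge contact has $X_w\le2/\varepsilon$. Thus the conditioned instance is normalized.

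A policy for the conditioned instance can simulate an optimal policy for the original one. It privately replaces contacts by huge ones with the original probabilities, and sends nothing at the replaced contacts. Therefore

$$\mathrm{OPT}\le\mathrm{OPT}'+\sum_{w\text{ huge}}p_wX_w.$$

The $1/\varepsilon$ ranges $(\Gamma_{k+1},\Gamma_k]$ are disjoint, so one of them satisfies the hypothesis of Theorem 2. For the tree given by that theorem, SDO succeeds and $V\ge\mathrm{OPT}'-10\varepsilon$. The corresponding certificate is at least

$$(1-\varepsilon/2)\big((1-\varepsilon)\mathrm{OPT}-11\varepsilon\big)\ge(1-46\varepsilon)\mathrm{OPT}.\qquad\blacksquare$$

## 6 Related Work

**Offloading.** Our model comes from Gao et al. [1]. Their offline benchmark is the best fixed schedule, and their online benchmark is a clairvoyant user. Ours lies between the two. FDO and NDO both define policies, so on every uniform-cost instance ADO earns at least $1-\varepsilon$ times the utility of either. Cheung and Huang [10] treat the transfer of one file as a finite-horizon decision problem. For several flows, Zhang et al. [11] give an expensive exact dynamic program and a faster heuristic.

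**Packing.** The deterministic multiple knapsack problem without deadlines has an approximation scheme [12]. The closest packing result is that of Kellerer, Leung and Li [13]. Their scheme for multiple subset sum with nested assignment sets covers our model when all capacities are deterministic and equal. Gao, Birge and Gupta [14] study deadlines when unused capacity carries over to later periods. In their stochastic version, items are selected before capacities are revealed. The adaptive schemes in [3, 4] concern random item sizes and enlarge the capacity.

**Optimal online policies.** The value of a set of items to one of our opportunities is a maximum of additive functions, that is, an XOS valuation. Such valuations admit a $1/2$ guarantee against a clairvoyant allocator [15]. Since our items have fixed values, the rounding method of Fleischer et al. [2] improves this to $1-1/e-\varepsilon$. We know of no earlier approximation scheme for the adaptive problem.

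Papadimitriou et al. [16] began the study of approximating the best online policy for matching. Braverman et al. [5] obtain 0.678 for edge weights and 0.685 for vertex weights with Bernoulli arrivals, together with the hardness quoted in Section 1. Sun, Tang and Wang [17] exceed $1/2$ for submodular valuations and show that the online configuration program has gap $1/2$ for XOS valuations.

The closest work in method is the scheme of Anari et al. [18] for Bayesian selection under laminar constraints of constant depth. We borrow their idea of enforcing small constraints exactly and large constraints in expectation. In their problem, the input supplies the hierarchy of constraints, and each arrival is accepted or rejected. Here the hierarchy must be found, and one arrival can consume a constant fraction of the data.

**Techniques.** Our pruning uses the shifting technique [19]. The signals in Theorem 2 are a discretized form of nested distributions [20]. SDO combines the round-or-cut principle [21] with the classical convergence argument for successive projections [22].

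## 7 Conclusion

We have given a polynomial-time approximation scheme for the best online offloading policy with indivisible items, hard deadlines and independent random capacities. It relaxes no constraint, and no fully polynomial scheme for the optimal value exists unless P = NP.

The guarantee concerns the offloaded volume, or equivalently the saving under a uniform WiFi price. It is not a multiplicative guarantee on the remaining cellular bill. The exponent given by our proof is a non-elementary function of $1/\varepsilon$. We leave open a practical dependence on $\varepsilon$, AP-dependent prices, and items that are generated during the trip.
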